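# A Short Proof of Efficient and Optimal Fixed-Time Regret with Two Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two experts and a known number of rounds $T$, the optimal regret in prediction with expert advice is $\sqrt{T/(2\pi)}+O(1)$. Greenstreet, Harvey and Portella gave an algorithm that takes $O(1)$ time per round and has regret at most $\sqrt{T/(2\pi)}+1.24$ for all costs in $[0,1]$. We prove their theorem, for the same algorithm, with one convexity inequality and one geometric series. The proof treats all costs at once, never differentiates the potential, and lowers the additive constant to $2/\pi<0.64$.

**Keywords:** experts, online learning, fixed-time, characteristic functions

## 1. Introduction

In *prediction with expert advice*, a player repeatedly spreads a unit of probability over $n$ experts, and an adversary charges each expert a cost in $[0,1]$. The player pays the resulting average cost. Their *regret* is the amount by which their total payment exceeds that of the cheapest expert. If the horizon $T$ is announced in advance, multiplicative weights keeps the regret below $\sqrt{(T/2)\ln n}$ (Cesa-Bianchi et al., 1997). For small $n$, other strategies have a better leading constant.

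### 1.1 The Case of Two Experts

Cover (1967) solved the two-expert game with binary costs by dynamic programming, and its value is $\sqrt{T/(2\pi)}+O(1)$. McMahan (2013) treated an equivalent game with real costs. His minimax strategy requires binomial tail probabilities, which he suggests evaluating numerically.

Replacing the binomial distribution by a Gaussian gives constant-time strategies, but creates a discretization error. Kobzar, Kohn and Wang (2020) bound such an error by $O(\log T)$ using Taylor expansions. Zhang and Ramdas (2026) give a short analysis for a much wider class of objectives, relying on regularity bounds from Stein's method. Their error is also $O(\log T)$. The only earlier analysis we know that combines constant time with constant error is the following.

**Known result** (Greenstreet, Harvey and Portella, 2022)**:** An explicit strategy $\mathcal A_q$ uses $O(1)$ time per round and has regret at most $\sqrt{T/(2\pi)}+1.24$ for costs in $[0,1]$.

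Their proof constructs a solution of the backwards heat equation and applies a discrete Itô formula to it. It then compares discrete and continuous derivatives, separately in time and in space. A further argument, with cases according to whether the leading expert changes, passes from binary to general costs.

**Our contribution:** A self-contained proof of this result that needs none of those steps and gives the bound $\sqrt{T/(2\pi)}+2/\pi$.

The idea is to add up the errors of all rounds one frequency at a time. At frequency $u$, the adversary influences the error only through a cosine, and each remaining round damps the error by a factor $e^{-u^2/2}$. The sum over the whole game is therefore dominated by a geometric series.

The two tools we use are old. The convexity step (Lemma 1) is Cover's argument as extended to real costs by McMahan (2013), and is an instance of the relaxation method of Rakhlin, Shamir and Sridharan (2012). Harvey et al. (2023) and Greenstreet et al. also use it in their treatment of general costs. The formula for absolute moments in terms of characteristic functions is due to Hsu (1951) and von Bahr (1965), the latter of whom applied it to the central limit theorem. Writing the potential as a Gaussian average is standard as well (Abernethy et al., 2014; Kobzar et al., 2020). What we believe to be new is the summation along an adversarial sequence in Lemma 2.

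**Text organization:** Section 2 sets up the game and Section 3 defines the strategy. Section 4 bounds the discretization error and completes the proof. Section 5 checks that the strategy is $\mathcal A_q$. Appendix A, which the proof does not use, records a by-product about Cover's algorithm.

## 2. Prediction with Expert Advice

Fix an integer $T\ge1$. In round $t=1,\dots,T$, the player puts mass $p_t\in[0,1]$ on expert 1 and mass $1-p_t$ on expert 2, and then sees the costs $\ell_t\in[0,1]^2$. With $L_t:=\ell_1+\dots+\ell_t$, the **regret** is
$$
\operatorname{Regret}(T):=\sum_{t=1}^T\bigl(p_t\ell_t(1)+(1-p_t)\ell_t(2)\bigr)-\min\{L_T(1),L_T(2)\}.
$$
Our bounds hold for every cost sequence, and hence against every adversary. As in Greenstreet et al., an arithmetic operation or an evaluation of $\sqrt{\cdot}$, $\exp$ or $\operatorname{erfc}(z):=\frac2{\sqrt\pi}\int_z^\infty e^{-x^2}\,dx$ takes unit time.

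Define the **signed gap** by $g_t:=L_t(1)-L_t(2)$, so that $g_0=0$, and let $\delta_t:=g_t-g_{t-1}\in[-1,1]$. Write $y_+:=\max\{y,0\}$. The player pays $L_T(2)+\sum_t p_t\delta_t$ and the best expert pays $L_T(2)-(-g_T)_+$. Therefore
$$
\operatorname{Regret}(T)=\sum_{t=1}^T p_t\delta_t+(-g_T)_+. \tag{1}
$$
Because the gap keeps its sign, ties and changes of leader need no separate treatment.

## 3. A Strategy from a Convex Potential

Let $Z$ be a standard Gaussian random variable. The **potential** with $s\ge0$ rounds remaining is
$$
\Phi_s(g):=\mathbb E\bigl[(\sqrt s\,Z-g)_+\bigr],\qquad g\in\mathbb R.
$$
In round $t$, the player chooses
$$
p_t:=\frac{\Phi_{T-t}(g_{t-1}-1)-\Phi_{T-t}(g_{t-1}+1)}2. \tag{2}
$$
Each function $g\mapsto(x-g)_+$ is convex, non-increasing and 1-Lipschitz, so $\Phi_s$ has these properties too. In particular, $p_t\in[0,1]$. We have $\Phi_0(g)=(-g)_+$, and integrating against the Gaussian density gives
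$$
\Phi_s(g)=\sqrt{\frac s{2\pi}}\;e^{-g^2/(2s)}-\frac g2\operatorname{erfc}\Bigl(\frac g{\sqrt{2s}}\Bigr),\qquad s>0. \tag{3}
$$
Thus $p_t$ can be computed in $O(1)$ time, with no pre-processing.

The **discretization error** compares the effect of a random $\pm1$ step on the potential with that of a Gaussian step:
$$
D_s(g):=\frac{\Phi_s(g+1)+\Phi_s(g-1)}2-\Phi_{s+1}(g).
$$

**Lemma 1.** *For all costs in $[0,1]$, strategy (2) satisfies*
$$
\operatorname{Regret}(T)\le\Phi_T(0)+\sum_{t=1}^T D_{T-t}(g_{t-1}).
$$

*Proof.* Fix $t$ and put $s=T-t$. Since $\Phi_s$ is convex and $|\delta_t|\le1$,
$$
\begin{aligned}
\Phi_s(g_t)&\le\frac{1+\delta_t}2\,\Phi_s(g_{t-1}+1)+\frac{1-\delta_t}2\,\Phi_s(g_{t-1}-1)\\
&=\Phi_{s+1}(g_{t-1})+D_s(g_{t-1})-p_t\delta_t .
\end{aligned}
$$
When we sum over $t$, the potentials telescope and leave
$$
\sum_{t=1}^T p_t\delta_t+\Phi_0(g_T)\le\Phi_T(0)+\sum_{t=1}^T D_{T-t}(g_{t-1}).
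$$
By (1), the left-hand side is the regret. ∎

## 4. Summing the Discretization Error

The next lemma bounds the total error without any assumption on the gaps.

**Lemma 2.** *For all real numbers $g_0,\dots,g_{T-1}$, we have $\sum_{t=1}^T D_{T-t}(g_{t-1})\le 2/\pi$.*

*Proof.* Rescaling the classical integral $\int_0^\infty(1-\cos u)\,u^{-2}\,du=\pi/2$ gives
$$
y_+=\frac y2+\frac{|y|}2=\frac y2+\frac1\pi\int_0^\infty\frac{1-\cos(uy)}{u^2}\,du,\qquad y\in\mathbb R.
$$
Substitute $y=\sqrt s\,Z-g$ and take expectations. The integrand is non-negative, so the expectation passes inside the integral. Writing $\gamma=\gamma(u):=e^{-u^2/2}$ for the characteristic function of $Z$, we have $\mathbb E[\cos(u(\sqrt s\,Z-g))]=\gamma^s\cos(ug)$. Hence
$$
\Phi_s(g)=-\frac g2+\frac1\pi\int_0^\infty\frac{1-\gamma^s\cos(ug)}{u^2}\,du,\qquad s\ge0.
$$
Averaging over $g\pm1$ leaves the linear term unchanged and multiplies $\cos(ug)$ by $\cos u$. Increasing $s$ by one multiplies $\cos(ug)$ by $\gamma$ instead. Subtracting,
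$$
D_s(g)=\frac1\pi\int_0^\infty\gamma^s\cos(ug)\,\frac{\gamma-\cos u}{u^2}\,du.
$$
Now use $|\cos(ug)|\le1$ and sum the geometric series in $s$:
$$
\sum_{t=1}^T D_{T-t}(g_{t-1})\le\frac1\pi\int_0^\infty\frac{|\gamma-\cos u|}{u^2\,(1-\gamma)}\,du. \tag{4}
$$

The right-hand side depends on neither $T$ nor the gaps, so it only remains to bound this number. Both $\gamma$ and $\cos u$ lie between $1-u^2/2$ and $1-u^2/2+u^4/8$, and both lie in $[-1,1]$. Also, $e^{u^2/2}-1\ge u^2/2$. Consequently,
$$
|\gamma-\cos u|\le\min\Bigl\{\frac{u^4}8,\,2\Bigr\}
\qquad\text{and}\qquad
\frac1{1-\gamma}=1+\frac1{e^{u^2/2}-1}\le1+\frac2{u^2}.
$$
The integral in (4) is therefore at most
$$
\int_0^2\frac{u^2+2}8\,du+\int_2^\infty\Bigl(\frac2{u^2}+\frac4{u^4}\Bigr)du=\frac56+\frac76=2.\qquad∎
$$

The main theorem follows at once.

**Theorem 3.** *Strategy (2) takes $O(1)$ time per round. For every $T\ge1$ and all $\ell_1,\dots,\ell_T\in[0,1]^2$, it satisfies*
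$$
\operatorname{Regret}(T)\le\sqrt{\frac T{2\pi}}+\frac2\pi .
$$

*Proof.* Formula (3) gives the running time and the value $\Phi_T(0)=\sqrt{T/(2\pi)}$. Now apply Lemmas 1 and 2. ∎

## 5. On the Original Form of the Algorithm

Greenstreet et al. describe their strategy in terms of the *lagging* expert, the one with larger cumulative cost. We check here that the two descriptions agree.

For $t<T$, comparing (3) with the closed form of their potential $R$ shows that $R(t,g)=\sqrt{T/(2\pi)}-\Phi_{T-t}(g)$. When the absolute gap is $g\ge0$, their strategy $\mathcal A_q$ gives the lagging expert mass
$$
q(t,g)=\frac{R(t,g+1)-R(t,g-1)}2=\frac{\Phi_{T-t}(g-1)-\Phi_{T-t}(g+1)}2 .
$$
If $g_{t-1}\ge0$, then expert 1 is lagging and this is exactly (2). The symmetry of $Z$ gives $\Phi_s(-g)=\Phi_s(g)+g$, so negating the gap in (2) turns $p_t$ into $1-p_t$. Hence, if $g_{t-1}<0$, expert 2 receives mass $q(t,|g_{t-1}|)$, as required.

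In the last round, (2) gives the lagging expert mass $(1-g)_+/2$. Greenstreet et al. specify this round for integer gaps, using mass $1/2$ at $g=0$ and mass $0$ otherwise, and these values match ours. One could instead extend their rule by using mass $0$ at every real $g>0$. This changes $p_T$, and so the regret, by at most $1/2$. Since $2/\pi+1/2<1.14$, Theorem 3 implies their bound of $\sqrt{T/(2\pi)}+1.24$ under either convention.

## Appendix A. Cover's Algorithm in Linear Total Time

Let $S_s$ be a sum of $s$ independent uniform signs. In this appendix, take $\Phi_s(g):=\mathbb E[(S_s-g)_+]$. Then (2) is the minimax strategy of Cover and McMahan. Its regret bound is theirs. We add the observation that its probabilities can be updated from round to round, even for real costs. Unlike Theorem 3, this requires pre-processing. We count exact arithmetic operations and do not analyze rounding.

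**Proposition 4.** *For costs in $[0,1]$, this strategy has regret at most $\mathbb E[(S_T)_+]$, and no strategy has a smaller worst-case regret. After $O(T)$ initial arithmetic operations, it needs $O(1)$ operations per round.*

*Proof.* The proof of Lemma 1 applies unchanged, and now $D_s\equiv0$. This gives the upper bound. If the costs are drawn independently and uniformly from $\{(1,0),(0,1)\}$, then (1) shows that every strategy has expected regret $\mathbb E[(S_T)_+]$. This gives the lower bound.

For the implementation, write $S_s=s-2K_s$ with $K_s\sim\operatorname{Bin}(s,1/2)$. In round $t$, with $s=T-t$, store
$$
y=\frac{s+1-g_{t-1}}2,\qquad k=\lfloor y\rfloor,\qquad F=\Pr(K_s<k),\qquad w=\Pr(K_s=k).
$$
Then (2) reads
$$
p_t=\mathbb E\bigl[(y-K_s)_+-(y-1-K_s)_+\bigr]=F+(y-k)\,w .
$$
In the first round, $y=T/2$, and $w=2^{-s}\binom sk$ takes $O(T)$ operations to compute. The value of $F$ then follows from $p_1=1/2$.

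Between rounds $t$ and $t+1$, the number $y$ decreases by $(1+\delta_t)/2\in[0,1]$. So $k$ either stays the same or drops by one. Put $a=kw/s$. The identity $k\binom sk=s\binom{s-1}{k-1}$ and Pascal's rule give, for every integer $k$,
$$
\Pr(K_{s-1}=k-1)=2a,\qquad \Pr(K_{s-1}=k)=2(w-a).
$$
Conditioning on the last trial gives
$$
F=\Pr(K_{s-1}<k)-a=\Pr(K_{s-1}<k-1)+a.
$$
The new pair $(F,w)$ is therefore $(F+a,\;2(w-a))$ if $k$ stays the same, and $(F-a,\;2a)$ if $k$ drops. ∎
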